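\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{When Can Noise Replace a Retraction? Tight Oracle Bounds for Optimization on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retraction-free methods on a compact submanifold still evaluate the constraint at every iteration. We ask whether random noise can remove this need. The manifold is the regular zero set of an unknown map, this map and the bounded objective have bounded first and second derivatives, and the dimension is unrestricted. From a feasible start, the goal is a point whose infeasibility and Riemannian gradient are both at most $\eps$. If the constraint is never evaluated, the worst-case number of oracle calls is $\Theta(\eps^{-2})$ for randomized algorithms that see tangent spaces, $\Theta(\eps^{-7/3})$ for randomized algorithms that see only Riemannian gradients, and $\Theta(\eps^{-3})$ for deterministic algorithms of either kind. If the Riemannian gradients carry arbitrary unbiased noise of variance $\nu^2\ge\eps^3$, it is $\Theta(\nu^2\eps^{-6})$. We extend each bound, again tightly, to every budget of fewer than $1/\eps$ exact projections. We also give a quantized decentralized method, using a spanning tree and a shared seed, that has rate $\mathcal{O}(1/K)$ without any constraint evaluation.
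\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{rthogonality} and other smooth equality constraints appear throughout signal processing and machine learning, often with data spread over a network. The underlying problem is
\begin{equation}
\min\; f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \text{s.t. } x\in\M:=\{x\in\R^D: h(x)=0\},
\label{problem}
\end{equation}
where $\M$ is a compact submanifold and agent $i$ holds $f_i$. Riemannian gradient descent reaches a squared gradient norm of $\mathcal{O}(1/K)$ in $K$ iterations by retracting after every step~\cite{boumal}. Landing methods replace the retraction by a force directed toward $\M$~\cite{ablin22,ablin24,schechtman}. Both kinds of method must be told, at every iteration, where $\M$ is.

Ref.~\cite{qrgt} introduced Quantized Riemannian Gradient Tracking (Q-RGT) and credited quantization noise with making the retraction unnecessary. Q-RGT rounds each gradient entry according to the direction toward $\M$, so it too consults the constraint at every step. Its analysis, however, assumes an unbiased quantizer, and an unbiased quantizer exerts no mean pull toward $\M$. This tension suggests a sharper question: can noise alone take the place of feedback from the constraint?

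We answer this question in an oracle model. An algorithm may ask for the Riemannian gradient along the level set of $h$ through any point, or for the whole tangent space of that level set. Neither answer says which level set the point is on. Only a \emph{constraint call}, which returns $h$, its Jacobian and the projection onto $\M$, does so. Let $J$ be the number of constraint calls allowed, let $\eps$ be the target for both infeasibility and gradient norm, and put
\begin{equation}
\theta:=\min\{1,(J+1)\eps\}.
\label{theta}
\end{equation}
Table~\ref{summary} compares the case $J=0$ with earlier methods. Under bounds on two derivatives of $f$ and $h$ (Assumptions~\ref{ass:h} and~\ref{ass:f}), we prove the following.

\begin{enumerate}
\item With tangent spaces, one random number per step replaces the retraction: $\Theta(\eps^{-2})$ calls are necessary and sufficient, even for $J=0$. Deterministic algorithms need $\Theta(\eps^{-2}\theta^{-1})$ calls, which is $\Theta(\eps^{-3})$ for $J=0$.
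\item With Riemannian gradients only, the randomized complexity is $\Theta(\eps^{-2}\theta^{-1/3})$, which is $\Theta(\eps^{-7/3})$ for $J=0$. Such algorithms, like deterministic ones, attain the rate $\mathcal{O}(1/K)$ if and only if they are allowed $\Omega(\sqrt K)$ constraint calls. The exponent $7/3$ also governs unconstrained optimization that must respect an unknown conservation law of the gradient flow.
\item Suppose that the Riemannian gradients are only known to be unbiased with variance at most $\nu^2$, as in the analysis of Q-RGT. For $\nu^2\ge\eps^3$ and $J+1\le1/\eps$, the complexity is $\Theta(\nu^2\eps^{-6}/(J+1))$.
\item The method of item 1 runs on any connected network, given a spanning tree and a shared seed. After the first iteration, each message has $\log_2n+5$ bits per coordinate.
\end{enumerate}

\begin{table}[t]
\caption{Rates for the squared residual after $K$ calls. The last four rows have matching lower bounds.}
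\centering
\begin{tabular}{ccccc}
\hline
Method & Oracle & Randomness & Constraint calls & Conv. rate\\
\hline
Riemannian descent~\cite{boumal} & gradient & no & $K$ & $\mathcal{O}(K^{-1})$\\
Landing~\cite{ablin24,schechtman} & gradient & no & $K$ & $\mathcal{O}(K^{-1})$\\
Q-RGT~\cite{qrgt} & quantized gradient & yes & $K$ & $\mathcal{O}(K^{-1})$, reported for the gradient\\
\hline
Rule T & tangent & yes & $0$ & $\Theta(K^{-1})$\\
Rule U & gradient & yes & $0$ & $\Theta(K^{-6/7})$\\
Rule E & gradient or tangent & no & $0$ & $\Theta(K^{-2/3})$\\
Theorem~\ref{thm:noisy} & noisy gradient, fixed $\nu$ & yes & $0$ & $\Theta(K^{-1/3})$\\
\hline
\end{tabular}
\label{summary}
\end{table}

The lower bounds hold for all algorithms, with no span or zero-respecting condition. They are worst-case statements over unknown manifolds whose dimension and diameter may grow with $1/\eps$, so they do not apply to one fixed, known manifold. The separations in items 1 and 2 use manifolds with bounded curvature but large third derivatives (see Remark~\ref{rem:smooth}). The bound in item 3 does not need large third derivatives of $h$.

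\section{Related Works}

\subsection{Optimization with Few or No Retractions}

Ref.~\cite{ablin22} introduced the landing field on the orthogonal group, and Ref.~\cite{ablin24} analyzed it on the Stiefel manifold. Ref.~\cite{schechtman} obtained complexity $\mathcal{O}(\eps^{-2})$ for general $h$ under assumptions close to ours. It is the nearest earlier result, and it evaluates $h$ at every step. Refs.~\cite{vary,sketched} randomize the landing field, but keep a random estimate of the restoring force. Ref.~\cite{taminiau} counts retractions separately in derivative-free optimization. Refs.~\cite{mahdavi,deng} use a single projection, while evaluating the constraint function throughout. We do not know of earlier tight bounds for algorithms that never evaluate it.

\subsection{Decentralized Optimization with Compression}

Ref.~\cite{chen21} developed gradient tracking on the Stiefel manifold with retractions, and Ref.~\cite{sun} replaced them by the landing field. Ref.~\cite{hu} combined projections with compressed messages. In Euclidean space, quantizing differences is a standard way to obtain exact convergence with few bits~\cite{xiong}. We use that device in Corollary~\ref{cor:network}.

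\subsection{Randomized Integration and Lower Bounds}

The advantage of random over deterministic quadrature goes back to Ref.~\cite{bakhvalov}, and Ref.~\cite{heinrich} determined it for initial value problems. Our Rule T adapts the randomized midpoint rule~\cite{stengle,shen}. Our Rule U applies the debiasing method of Refs.~\cite{mcleish,rhee} to the gradient flow. Lower bounds for initial value problems do not settle our question, since an optimizer need not follow any trajectory.

We borrow the chain of hidden directions from Ref.~\cite{carmon}, Bernoulli masking from Ref.~\cite{arjevani}, and the placement of perturbations between queries from Ref.~\cite{bakhvalov}. The new ingredients are a gradient field with hidden bends and an exact first integral, gates that open only near $\M$, and a compact realization of both on a product of spheres.

\section{Preliminaries}

\subsection{Notations}

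The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a linear or bilinear map. We write $P_x$ for the orthogonal projector onto $\ker\D h(x)$, and
\[
V(x):=\grad f(x):=P_x\nabla f(x).
\]
This is the usual extension of the Riemannian gradient to infeasible points~\cite{schechtman,goyens}. At every $x$ it satisfies
\begin{equation}
\D h(x)V(x)=0,\qquad \langle\nabla f(x),V(x)\rangle=\|V(x)\|^2 .
\label{identities}
\end{equation}
Positive constants $C$ and $c$ depend only on the number $\Lambda\ge1$ below, and $C$ may change from line to line. Throughout, $0<\eps\le1/2$.

\subsection{Lipschitz Assumptions}

\begin{assumption}
\label{ass:h}
(Regularity) The map $h$ is $C^2$, with $\|\D h\|,\|\D^2h\|\le\Lambda$ on $\R^D$. The tube $\Tube:=\{x:\|h(x)\|\le1\}$ is compact. On $\Tube$, the Jacobian $\D h$ is onto, with smallest singular value at least $1/\Lambda$. A point $x_0\in\M$ is given.
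\end{assumption}

\begin{assumption}
\label{ass:f}
(Smoothness) The function $f$ is $C^2$, with $|f|,\|\nabla f\|,\|\nabla^2f\|\le\Lambda$ on $\R^D$.
\end{assumption}

Every $C^2$ problem on a compact regular zero set, such as a Stiefel manifold, has this form for some $\Lambda$, after $h$ is rescaled and both maps are modified outside a large ball.

\begin{proposition}
\label{prop}
On $\Tube$, the maps $x\mapsto P_x$ and $V$ are $L$-Lipschitz with $L=3\Lambda^3$, and $\operatorname{dist}(x,\M)\le\Lambda\|h(x)\|$.
\end{proposition}
\begin{proof}
Let $x,y\in\Tube$ and $v\in\ker\D h(y)$. Then $\|(I-P_x)v\|\le\Lambda\|\D h(x)v\|\le\Lambda^2\|x-y\|\|v\|$. Since $P_y-P_x=(I-P_x)P_y-P_x(I-P_y)$, we get $\|P_x-P_y\|\le2\Lambda^2\|x-y\|$, and the bound for $V$ follows. The solution of $\dot y=-\D h(y)^\dagger h(x)$ with $y(0)=x$ satisfies $h(y(t))=(1-t)h(x)$. It stays in $\Tube$, has speed at most $\Lambda\|h(x)\|$, and reaches $\M$ at time $1$.
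\end{proof}

\subsection{Oracles}

\begin{definition}
(Stationarity~\cite{goyens}) A point $x$ is $\eps$-stationary if $\|h(x)\|\le\eps$ and $\|V(x)\|\le\eps$.
\end{definition}

An algorithm knows $x_0$ and the numerical parameters, but not $f$ or $h$. It may make the following calls at any $x\in\R^D$.
\begin{itemize}
\item A \emph{tangent call} returns $\nabla f(x)$ and $P_x$.
\item A \emph{gradient call} returns $V(x)$.
\item A \emph{noisy call} returns $\Gamma(x)$, drawn with fresh randomness, where $\E\Gamma(x)=V(x)$ and $\E\|\Gamma(x)-V(x)\|^2\le\nu^2$.
\item A \emph{constraint call} returns $h(x)$, $\D h(x)$ and, if $x\in\Tube$, the nearest point of $\M$. Ties are broken lexicographically.
\end{itemize}
We count calls of one of the first three types, with at most $J$ constraint calls in addition. An algorithm \emph{succeeds} if it outputs an $\eps$-stationary point with probability at least $2/3$ on every instance in every dimension, and for every admissible noise.

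\section{Randomized Descent Without Retraction}

\subsection{The Algorithm}

A tangent step of length $\eps$ changes $h$ by about $\eps^2$. Over $\eps^{-2}$ steps, such errors can add up to a constant. If they have mean zero, they add up to only about $\eps$. We therefore design steps whose effect on $h$ has a small mean, whatever $h$ is.

Let $\delta=\alpha\eps$ be the step length. Given $x$ and a gradient $g$, put $v=-\delta g/\|g\|$. We consider three rules for the next point $x^+$.
\begin{itemize}
\item \textbf{Rule E} (Euler). Set $x^+=x+v$.
\item \textbf{Rule T} (random tangent space). Draw $\lambda$ uniformly from $[0,1]$ and set $x^+=x+P_{x+\lambda v}\,v$.
\item \textbf{Rule U} (unbiased flow). Let $t=\delta/\|g\|$. Let $X_\ell$ be the result of $2^\ell$ steps $y\mapsto y-2^{-\ell}tV(y)$ from $x$. For each $\ell\ge1$, with probability $\pi_\ell=2^{-5\ell/4}$, set
\[
x^+=X_0+(X_\ell-X_{\ell-1})/\pi_\ell .
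\]
With the remaining probability, set $x^+=X_0$.
\end{itemize}
Rule U is well defined because $\sum_\ell\pi_\ell<1$. It uses at most $\frac32\sum_{\ell\ge1}2^{-\ell/4}<8$ further gradient calls on average.

\begin{algorithm}[htbp]
\caption{Descent with at most $J$ constraint calls}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$, a rule, $\alpha$, $\bar K=\lceil600\Lambda^2/(\alpha\eps^2)\rceil$, $m=\lceil\bar K\eps/\theta\rceil$.
\FOR{$k=0,\dots,\bar K-1$}
\STATE If $k$ is a positive multiple of $m$, replace $x_k$ by its nearest point in $\M$
\STATE Compute $g_k=V(x_k)$
\STATE If $\|g_k\|\le\eps/2$, output $x_k$ and stop
\STATE Obtain $x_{k+1}$ by applying the rule to $(x_k,g_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} makes fewer than $\theta/\eps$ projections, hence at most $\min\{J,1/\eps\}$. For Rules E and T we also allow an inexact gradient, namely any $g$ with
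\begin{equation}
g\in\ker\D h(x),\qquad\|g-V(x)\|\le\eps/4 .
\label{inexact}
\end{equation}

\subsection{Technical Lemmas}

In this subsection $\|h(x)\|\le\eps$, $\|g\|>\eps/2$, and $\alpha\le1/(8L)$ is below a sufficiently small constant. The ball of radius $2\delta$ around $x$ then lies in $\Tube$. With $\Delta=h(x^+)-h(x)$, we show that each rule satisfies
\begin{equation}
\E f(x^+)\le f(x)-\frac{\delta\eps}{10},\qquad
\|\E\Delta\|\le C\beta\delta^2,\qquad
\E\|\Delta\|^2\le C\delta^4
\label{step}
\end{equation}
for its own bias factor $\beta$.

\begin{lemma}
\label{lem:T}
Under Eq.~(\ref{inexact}), Rule E satisfies Eq.~(\ref{step}) with $\beta=1$, and Rule T satisfies it with $\beta=\delta$.
\end{lemma}
\begin{proof}
Since $v=P_xv$, we have $\langle\nabla f(x),v\rangle=\langle V(x),v\rangle\le-\delta(\|g\|-\eps/4)\le-\delta\eps/4$. Taylor's formula now gives all three claims for Rule E.

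For Rule T, let $w=P_{x+\lambda v}v$. Then $\|w\|\le\delta$ and $\|w-v\|\le L\delta^2$, so $f(x^+)\le f(x)-\delta\eps/4+C\delta^2$. Since $\D h(x+\lambda v)w=0$,
\[
\Delta=\int_0^1\big[\D h(x+sw)-\D h(x+\lambda v)\big]w\,ds .
\]
Replacing $w$ by $v$ in both places changes the integral by at most $2\Lambda L\delta^3$ and turns it into
\begin{equation}
\mu=\int_0^1\D h(x+sv)v\,ds-\D h(x+\lambda v)v .
\label{mu}
\end{equation}
This vector has mean zero and norm at most $\Lambda\delta^2$.
\end{proof}

\begin{lemma}
\label{lem:U}
For $g=V(x)$, Rule U satisfies Eq.~(\ref{step}) with $\beta=\alpha^2$.
\end{lemma}
\begin{proof}
On the ball of radius $2\delta$ around $x$, we have $\|V-g\|\le2L\delta\le\|g\|/2$. Hence the flow $\dot y=-V(y)$ from $x$, and all its Euler polygons, stay in this ball up to time $t\le2\alpha$. Let $X$ be the value of the flow at time $t$. By Eq.~(\ref{identities}),
\[
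h(X)=h(x),\qquad f(X)\le f(x)-t\|g\|^2/4\le f(x)-\delta\eps/8 .
\]
An Euler step of duration $2^{-\ell}t$ has local error at most $L\|g\|4^{-\ell}t^2$. Summing, and using $\|g\|t^2\le2\alpha\delta$, gives
\begin{equation}
\|X_\ell-X\|\le e^{Lt}L\|g\|t^22^{-\ell}\le C\alpha\delta2^{-\ell}.
\label{euler}
\end{equation}
Each Euler step is tangent and has length at most $2\delta2^{-\ell}$, so $\|h(X_\ell)-h(X)\|\le C\delta^22^{-\ell}$. Taylor's formula at $X$ and Eq.~(\ref{euler}) then give
\begin{equation}
\|\D h(X)(X_\ell-X)\|\le C\delta^22^{-\ell}.
\label{normal}
\end{equation}
Let $\xi=x^+-X$. The series for $\E x^+$ telescopes, so $\E\xi=0$. By Eqs.~(\ref{euler}) and~(\ref{normal}),
\begin{align*}
\E\|\xi\|^4&\le C\alpha^4\delta^4\Big(1+\sum_{\ell\ge1}2^{-4\ell}\pi_\ell^{-3}\Big)\le C\alpha^4\delta^4,\\
\E\|\D h(X)\xi\|^2&\le C\delta^4\Big(1+\sum_{\ell\ge1}2^{-2\ell}\pi_\ell^{-1}\Big)\le C\delta^4 .
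\end{align*}
Finally, $\|\Delta-\D h(X)\xi\|\le\Lambda\|\xi\|^2/2$ and $\E f(x^+)\le f(X)+\Lambda\E\|\xi\|^2/2$. These inequalities imply Eq.~(\ref{step}).
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:h} and~\ref{ass:f}, for a small constant $c$, Algorithm~\ref{alg} succeeds within
\begin{enumerate}
\item[(a)] $\mathcal{O}(\eps^{-2})$ tangent calls, for Rule T with $\alpha=c$ and $J=0$;
\item[(b)] $\mathcal{O}(\eps^{-2}\theta^{-1})$ gradient calls, deterministically, for Rule E with $\alpha=c\theta$;
\item[(c)] $\mathcal{O}(\eps^{-2}\theta^{-1/3})$ gradient calls, for Rule U with $\alpha=c\theta^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In all three cases $\alpha\le c$ and $\alpha\beta\le c\theta$. For the analysis, stop the run if a step produces a point with $\|h\|>\eps$. Then Eq.~(\ref{step}) applies, conditionally on the past, to every step taken.

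Let $Z_k$ be the sum of the first $k$ increments $\Delta$, each minus its conditional mean. This is a martingale with $\E\|Z_{\bar K}\|^2\le C\bar K\delta^4\le C\alpha^3\eps^2$. By Doob's inequality, $\max_k\|Z_k\|\le\eps/4$ with probability at least $19/20$. Over at most $m$ consecutive steps, the norms of the conditional means add up to at most
\[
Cm\beta\delta^2\le C\alpha\beta\eps/\theta\le\eps/2 .
\]
Every stretch of $m$ steps starts on $\M$. So on the above event every iterate has $\|h\|\le\eps$.

Let $N$ be the number of steps taken. By Proposition~\ref{prop}, each of the at most $1/\eps$ projections raises $f$ by at most $\Lambda^2\eps$. Summing the descent inequality gives $\frac{\delta\eps}{10}\E N\le2\Lambda+\Lambda^2$, so $\Pr(N=\bar K)\le1/20$. The algorithm therefore outputs an $\eps$-stationary point with probability at least $9/10$. For Rule E nothing is random, so it always does.

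Rules E and T use at most $2\bar K$ calls. Rule U uses at most $9\bar K$ on average, and aborting it after $100\bar K$ calls loses probability at most $9/100$.
\end{proof}

\begin{remark}
\label{rem:smooth}
If $\D^2h$ is also $\Lambda$-Lipschitz, the fixed choice $\lambda=1/2$ gives $\|\mu\|\le C\delta^3$ in Eq.~(\ref{mu}). Part (a) then holds without randomness. Theorem~\ref{thm:lower}(b) shows that no deterministic rule achieves this under a curvature bound alone.
\end{remark}

Rule T tolerates gradient errors of order $\eps$, so it can be combined with quantized tracking.

\begin{corollary}
\label{cor:network}
Let Assumption~\ref{ass:h} hold, and let each $f_i$ satisfy Assumption~\ref{ass:f}. Suppose that $n\ge2$ agents share $x_0$, a random seed and a spanning tree. With probability at least $9/10$, they find a common $\eps$-stationary point of problem~(\ref{problem}) in $\mathcal{O}(\eps^{-2})$ iterations with no constraint call. An iteration uses two tangent calls per agent and one pass up and down the tree. After the first iteration, every message has at most $D(\log_2n+5)$ bits.
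\end{corollary}
\begin{proof}
Agent $i$ rounds $\grad f_i(x_k)$ to the nearest point $\Gamma_{i,k}$ of the fixed grid $\gamma\mathbb{Z}^D$, where $\gamma=\eps/(2\sqrt D)$. The error is at most $\eps/4$. By summing integer vectors along the tree, all agents compute exactly
\[
s_k=s_{k-1}+\frac1n\sum_{i=1}^n(\Gamma_{i,k}-\Gamma_{i,k-1}),\qquad s_{-1}=\Gamma_{i,-1}=0 .
\]
The vector $g_k=P_{x_k}s_k$ satisfies Eq.~(\ref{inexact}). All agents apply Rule T with the same $\lambda$, so their iterates agree and the proof of Theorem~\ref{thm:upper}(a) applies.

For $k\ge1$, while the iterates lie in $\Tube$, we have $\|\Gamma_{i,k}-\Gamma_{i,k-1}\|\le\eps/2+L\delta\le\eps$. In grid units, every partial sum thus has $\ell_1$ norm at most $2nD$. There are at most $2^D\binom{2nD+D}{D}\le(2e(2n+1))^D$ such vectors, which gives the message length. The agents abort if a sum is larger, and this happens only on the failure event already counted.
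\end{proof}

The same count shows that the first iteration needs $\mathcal{O}(\log(n/\eps))$ bits per coordinate. We next consider noise that the algorithm does not control.

\begin{theorem}
\label{thm:noisy}
Let Assumptions~\ref{ass:h} and~\ref{ass:f} hold, with $\nu^2\ge\eps^3$ and $(J+1)\eps\le1$. Then some algorithm succeeds with $\mathcal{O}(\nu^2\eps^{-5}\theta^{-1})$ noisy calls and $J$ constraint calls.
\end{theorem}
\begin{proof}
Take a large constant $Q$ and then a small $c\le1/Q$. Below, $C$ depends on neither. Put $B=J+1$, $\alpha=c\theta\eps^3/\nu^2\le c\theta$ and $m=\lceil Q/(B\alpha\eps^2)\rceil$, so that $\alpha^2\nu^2m\le2cQ\eps^2$. Run $B$ periods of $m$ steps $x\mapsto x-\alpha\Gamma(x)$. Between periods, project onto $\M$, or abort if the point is outside $\Tube$. Output the starting point of a uniformly random step.

Let $Y=\alpha\E\sum_k\|V(x_k)\|^2$. Let $W$ be the sum, over periods, of the expected maximum of $\|h\|$ in the period. Steps that are not executed contribute zero. A step changes $h$ by the martingale difference $-\alpha\D h(x)(\Gamma-V)$ plus a term of norm at most $\Lambda\alpha^2\|\Gamma\|^2/2$. Doob's inequality gives
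\[
W\le2\Lambda B\alpha\nu\sqrt m+\tfrac\Lambda2(\alpha Y+\alpha^2\nu^2Bm)\le C\theta\big(\sqrt{cQ}+cY\big).
\]
Taylor's formula for $f$ and Proposition~\ref{prop} give
\[
Y\le2\Lambda+\tfrac\Lambda2(\alpha Y+\alpha^2\nu^2Bm)+\Lambda^2W\le C(1+cY).
\]
Hence $Y\le C$ and $W\le C\theta\sqrt{cQ}$. By Markov's inequality, an abort, an output with $\|h\|>\eps$, and an output with $\|V\|>\eps$ have probabilities at most $W$, $W/\theta$ and $Y/Q$. Their sum is below $1/3$. The number of noisy calls is $Bm\le2Q/(\alpha\eps^2)$.
\end{proof}

\section{Matching Lower Bounds}

In this section all constants are absolute, and $\eps$ is below a small absolute constant.

\subsection{The Construction}

The hard instance is a chain of blocks. To cross a block, an algorithm must travel a distance $b$ while the manifold shifts by $3\eps$ in a hidden direction. The next block is visible only from points close to $\M$.

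Fix a smooth nondecreasing $S:\R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Let $\chi(t)=1-S(|t|-1)$. Thus $\chi=1$ for $|t|\le5/4$ and $\chi=0$ for $|t|\ge7/4$.

\begin{definition}
\label{def:track}
(Track) Let $b\ge4\eps$, $q\ge0$ and $0<\tau\le\eps$. A track is a pair of smooth functions $A,H$ of $(t,y)\in\R\times\R^q$ such that:
\begin{enumerate}
\item[(a)] $A$ and $\partial_tH$ vanish unless $b/2<|t|<b$, and $\partial_{y_k}A=\partial_{y_k}H=0$ when $|y_k|\ge b$;
\item[(b)] $0\le H\le3\eps$, and $H=0$ on $[-\tau,\tau]^{q+1}$;
\item[(c)] $|A|\le b$, $\|\nabla A\|\le1/2$, $\|\nabla H\|\le1$, and $\eps\|\nabla^2A\|+\|\nabla^2H\|\le C$.
\end{enumerate}
\end{definition}

Take $T\ge2$ blocks with $Tb\eps\le1$. Block $j$ has a track $(A_j,H_j)$, variables $p_{j,0},\dots,p_{j,q},z_j\in\R^d$, and \emph{hidden} unit vectors $u_{j,0},\dots,u_{j,q},e_j\in\R^d$, one for each variable. All hidden vectors are orthogonal to the first basis vector. For each pair $(p,u)$, define the latitude
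\[
s(p)=\|p\|\arcsin\big(\langle u,p\rangle/\|p\|\big).
\]
This is the signed geodesic distance to the equator on the sphere through $p$. Away from the poles, its gradient along that sphere is a unit vector, which we denote by $n_s$. Let $t_j$ be the latitude of $p_{j,0}$, and let $y_{j,k}$ be that of $p_{j,k}$ for $k\ge1$. The functions $A_j$ and $H_j$ are evaluated at $(t_j,y_j)$.

Put $R=10(b+1)$. Let $\rho$ be the vector with one entry $\int_0^{\|p\|-R}\chi(r/2)\,dr$ for each variable $p$, and let $\kappa=\chi(\|\rho\|)$. Define
\begin{align*}
\Phi(t)&=\int_0^t\chi\big(r/(2b)\big)\,dr,\qquad \Psi(t)=1-\chi(t/b),\\
\eta_j&=\chi(\|z_j\|/2)\langle e_j,z_j\rangle-H_j,\qquad\eta_0=0,\\
G_j&=\Phi(t_j)+A_j-\big(1-\chi(\eta_{j-1}/\eps)\big)\,t_j\,\chi(t_j/\eps).
\end{align*}
The last term of $G_j$ is the gate. It vanishes near $\M$. If $|\eta_{j-1}|\ge7\eps/4$, it makes $G_j$ zero for $|t_j|\le\eps$. Note that $|G_j|\le6b$. The instance is
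\begin{equation}
\begin{aligned}
F&=4\eps\Big[G_1+\sum_{j=2}^T\Psi(t_{j-1})\big(G_j+6b\sgn t_{j-1}\big)\Big],\\
f&=\kappa F,\qquad h=\big(\rho,\;z_1-\kappa H_1e_1,\;\dots,\;z_T-\kappa H_Te_T\big).
\end{aligned}
\label{instance}
\end{equation}
At $x_0$, every $p$ is $R$ times the first basis vector and every $z_j$ is zero. All latitudes vanish there, so $x_0\in\M$.

Let $\mathcal U=\{\|\rho\|<2\}$. Near any point outside $\mathcal U$ we have $f=0$ and $h=(\rho,z)$, so calls there reveal nothing and we ignore them. On $\mathcal U$, the entries of $\rho$ are $\|p\|-R$, and $\kappa$ depends only on these radii. Hence $\ker\D h(x)$ is the product over $j$ of the spaces
\begin{equation}
\big\{(\xi,\;\kappa\,\D H_j[\xi]\,e_j):\ \xi\text{ is tangent to the spheres through }p_{j,0},\dots,p_{j,q}\big\}.
\label{kernel}
\end{equation}

\subsection{Technical Lemmas}

\begin{lemma}
\label{lem:valid}
The instance~(\ref{instance}) is smooth and satisfies Assumptions~\ref{ass:h} and~\ref{ass:f} with an absolute constant $\Lambda_0$. Every $\eps$-stationary point has $|t_T|\ge2b$.
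\end{lemma}
\begin{proof}
The functions $F$ and $H_j$ are locally independent of a latitude $s$ wherever $|s|\ge4b$. On $\mathcal U$, the condition $|s|\le4b$ implies $|s|\le\|p\|/2$. There $s$ is smooth, with first and second derivatives bounded independently of $d$. Thus $f$ and $h$ are smooth.

Each of the $T$ terms of $F$ involves at most two consecutive blocks. By Definition~\ref{def:track} and $b\ge4\eps$, it has size $\mathcal O(b\eps)$, gradient $\mathcal O(\eps)$ and Hessian $\mathcal O(1)$. Summing even and odd terms separately gives $|F|\le CTb\eps\le C$, $\|\nabla F\|\le C\eps\sqrt T\le C$ and $\|\nabla^2F\|\le C$. The maps $\rho$ and $(H_je_j)_j$ act blockwise, so their first two derivatives are bounded, and $\|(H_je_j)_j\|\le3\eps\sqrt T\le3$. The first two derivatives of $\kappa$ are bounded too. The product rule gives all the required upper bounds.

The tube is closed and bounded, and $\kappa=1$ near it. There $\D h=\big(\begin{smallmatrix}\D\rho&0\\-E&I\end{smallmatrix}\big)$, where $\D\rho$ has orthonormal rows and $\|E\|\le C$. This matrix has a right inverse of norm at most $C$.

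Now let $\|h(x)\|\le\eps$. Then $\|z_j\|\le4\eps$ and $|\eta_j|=|\langle e_j,z_j-H_je_j\rangle|\le\eps$, so all gates vanish near $x$. Suppose that some $|t_j|<2b$, and take the least such $j$. Then
\[
\partial_{t_j}F=4\eps\big[1+\partial_tA_j+\Psi'(t_j)(G_{j+1}+6b\sgn t_j)\big]\ge2\eps,
\]
because the last product is nonnegative, or absent if $j=T$. The vector $(n_{t_j},\partial_tH_j\,e_j)$ lies in the space~(\ref{kernel}) and has norm at most $\sqrt2$. Hence $\|V(x)\|\ge\sqrt2\,\eps$.
\end{proof}

Call $x$ \emph{blind} to a hidden vector $u$ with variable $p$ if $|\langle u,p\rangle|\le\tau\|p\|/(100R)$, and likewise for $e_j$ and $z_j$. On $\mathcal U$, blindness bounds the corresponding latitude, or $|\eta_j+H_j|$, by $\tau/50$. Let $F_j$ be the sum of the first $j$ terms of $F$ and $24\eps b\,\Psi(t_j)\sgn t_j$. It does not involve $z_j$, $e_j$, $H_j$ or any later block.

\begin{lemma}
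\label{lem:local}
Let $j<T$, and let $x\in\mathcal U$ be blind to all hidden vectors of the blocks after $j$.
\begin{enumerate}
\item[(a)] Near $x$, $H_i=0$ for all $i>j$. The answer to a constraint call at $x$ is determined by blocks $1,\dots,j$.
\item[(b)] If $x$ is also blind to $e_j$, and either $|t_j|\le b$ or $H_j\ge2\eps$, then $f=\kappa F_j$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from Definition~\ref{def:track}(b), and it determines $h(x)$ and $\D h(x)$. Let $x\in\Tube$. Since $\M$ is a product over blocks, the nearest point is found blockwise. We claim that in a block $i>j$ it consists of the points $p^\circ=Rp/\|p\|$ and $z_i=0$. For $\|p'\|=R$,
\[
\|p-p'\|^2=(\|p\|-R)^2+\frac{\|p\|}{R}\|p^\circ-p'\|^2 .
\]
This proves the claim among candidates with $H_i=0$. A candidate with $H_i\ne0$ has a latitude exceeding $\tau$ in absolute value, so $\|p^\circ-p'\|\ge\tau/2$ on some sphere. This adds at least $\tau^2/5$ to the squared distance. The saving in the variable $z_i$ is at most $\langle e_i,z_i\rangle^2\le(\tau/50)^2$, which is smaller.

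(b) For $i>j$, $\Psi(t_i)=0$ near $x$, so all terms of $F$ after the $(j+1)$-th vanish. If $|t_j|\le b$, then $\Psi(t_j)=0$ near $x$. If $H_j\ge2\eps$, then $|\eta_j|>7\eps/4$ and $|t_{j+1}|<\eps$, so $G_{j+1}=0$ near $x$.
\end{proof}

The next lemma is the usual random-direction argument~\cite{carmon}. A \emph{disclosure rule} marks some hidden vectors as disclosed at each call. Its choices depend only on the queries, the oracle's coins and the vectors already disclosed.

\begin{lemma}
\label{lem:hide}
Draw the hidden vectors independently and uniformly. Suppose that, whenever a query is blind to all vectors undisclosed before it, the answer equals a fixed function of the queries, the coins and the vectors disclosed up to and including that call. Fix a bound on the number of calls. If $d$ is large enough, then with probability at least $0.99$ the output is blind to all undisclosed vectors.
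\end{lemma}
\begin{proof}
Consider an ideal run in which every answer is given by the fixed function. Conditionally on its history, the undisclosed vectors remain independent and uniform. By Chebyshev's inequality, a query or the output fails to be blind to a given one with probability at most $(100R/\tau)^2/(d-1)$. For large $d$, a union bound excludes all such failures with probability $0.99$. On that event the real and ideal runs coincide, by induction on the calls.
\end{proof}

The exponent $7/3$ comes from the following track. Its gradient flow makes $q$ small bends, each in a new coordinate. The function $H$ is conserved by the flow and charges $3\eps/q$ for each bend that is missed.

\begin{lemma}
\label{lem:bend}
Let $b$ exceed a large constant, let $q=\lceil b^{4/3}/\eps\rceil$, and split $(b/2,b)$ into equal intervals $I_1,\dots,I_q$. There is a track such that:
\begin{enumerate}
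\item[(a)] $\langle\nabla(t+A),\nabla H\rangle=0$ everywhere;
\item[(b)] for $|t|\in I_k$, $A$ depends only on $(t,y_k)$, and it vanishes near the ends of $I_k$;
\item[(c)] for $|t|\ge b$, $H\ge(3\eps/q)\,\#\{k:y_k\le\tau\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first build one bend in the plane. For small $a>0$, consider normal coordinates around the curve $y=aS(t)$:
\[
(t,y)=\Xi(\sigma,r):=(\sigma,aS(\sigma))+r\,\frac{(-aS'(\sigma),1)}{\sqrt{1+a^2S'(\sigma)^2}},\qquad|r|\le3 .
\]
The map $\Xi$ differs from the identity by $\mathcal O(a)$ in $C^2$. So it is a diffeomorphism onto a set containing the strip $|y|\le2$, and there $(\sigma,r)$ differs from $(t,y)$ by $\mathcal O(a)$ in $C^2$. The vector $\partial_\sigma\Xi$ is tangent to the curve and $\partial_r\Xi$ is normal to it. Hence $\nabla\sigma\perp\nabla r$. Put
\[
A^\circ=(\sigma-t)\chi(y),\qquad H^\circ=a^2\big(1-\chi(4r/a)\big),
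\]
extended by $0$ and $a^2$ outside the strip. For small $a$ we have $H^\circ=a^2$ when $|y|\ge1/2$, and $t+A^\circ=\sigma$ when $|y|\le1$. Thus both functions are smooth and $\nabla(t+A^\circ)\perp\nabla H^\circ$. Moreover,
\[
\|A^\circ\|_{C^2}\le Ca,\qquad\|\nabla H^\circ\|\le Ca,\qquad\|\nabla^2H^\circ\|\le C .
\]
For $t\le1/8$ we have $(\sigma,r)=(t,y)$, and for $t\ge7/8$ we have $(\sigma,r)=(t,y-a)$.

Let $w=b/(2q)$ be the length of $I_k$ and $c_k$ its left end. Choose $a$ so that $q(aw)^2=3\eps$. Then $a^2=12\eps q/b^2\le24b^{-2/3}$ is small, and $\eps a/w=2\sqrt{12}\,(\eps q)^{3/2}/b^2\le20$. Define
\[
A=\sgn(t)\sum_{k=1}^qwA^\circ\Big(\frac{|t|-c_k}w,\frac{y_k}w\Big),\qquad
H=\sum_{k=1}^qw^2H^\circ\Big(\frac{|t|-c_k}w,\frac{y_k}w\Big),
\]
and $\tau=\min\{\eps,aw/4\}$. Unless $|t|\in I_k$, the $k$-th term of $A$ is zero and that of $H$ is locally independent of $t$. This gives (b) and reduces (a) to the planar case. For $|t|\ge b$ and $y_k\le\tau$, the $k$-th term of $H$ equals $(aw)^2$, which gives (c).

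Conditions (a) and (b) of Definition~\ref{def:track} follow from the formulas. For its condition (c), we have $|A|\le Caw\le b$, $\|\nabla A\|\le Ca\le1/2$, $\eps\|\nabla^2A\|\le C\eps a/w\le C$ and $\|\nabla H\|^2\le Cq(aw)^2\le1$. The Hessian of $H$ is diagonal apart from one $2\times2$ block, so its norm is at most $C$.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}
\label{thm:lower}
There are absolute constants $\Lambda_0,\eps_0>0$ such that the following holds for $\Lambda\ge\Lambda_0$, $\eps\le\eps_0$ and $J\ge0$. An algorithm that succeeds under Assumptions~\ref{ass:h} and~\ref{ass:f} with at most $J$ constraint calls needs
\begin{enumerate}
\item[(a)] $\Omega(\eps^{-2})$ tangent calls, even if it is randomized;
\item[(b)] $\Omega(\eps^{-2}\theta^{-1})$ tangent calls, if it is deterministic;
\item[(c)] $\Omega(\eps^{-2}\theta^{-1/3})$ gradient calls, even if it is randomized;
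\item[(d)] $\Omega(\nu^2\eps^{-5}\theta^{-1})$ noisy calls, if $\nu>0$ and $(J+1)\eps\le1$.
\end{enumerate}
The bounds persist if each counted call also returns $f(x)$ and $\nabla f(x)$ exactly.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:valid}, an output that is blind to $u_{T,0}$ is not $\eps$-stationary. In the randomized cases, failure on a random instance implies failure on some fixed one.

\emph{Part (a).} Take $b=4\eps$, $T=\lfloor1/(4\eps^2)\rfloor$, $q=0$, $\tau=\eps$ and $A_j=H_j=0$. Then $h$ involves no hidden vector, so constraint calls reveal nothing. Disclose block $j$ at the $j$-th tangent call. A query blind to blocks $j,\dots,T$ has $|t_j|\le b$, so by Lemma~\ref{lem:local}(b) its answer is determined by the disclosed blocks. By Lemma~\ref{lem:hide}, $T-1$ calls do not suffice.

\emph{Setup for the other parts.} By (a), we may assume that $\theta=(J+1)\eps$. Take $T=4(J+1)$ and $b=1/(T\eps)=1/(4\theta)\ge1/4$. We divide the run into phases. At the start of phase $j<T$, exactly the blocks before $j$ and the vector $u_{j,0}$ are disclosed. The call that ends phase $j$ discloses the rest of block $j$ and $u_{j+1,0}$. If phase $T$ is reached, everything is disclosed.

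A constraint call always ends the phase, so Lemma~\ref{lem:local}(a) determines its answer from disclosed data. If at most $T/4$ phases end for other reasons, then at most $2J+1\le T-2$ phases end in all, and $u_{T,0}$ stays undisclosed.

\emph{Part (b).} Let $m=\lceil b^2/\eps\rceil$, and split $(b/2,b)$ into $2m$ intervals of length $w=b/(4m)$ with left ends $c_k$. For a set $\mathcal I_j$ of $m$ of these intervals, take $q=0$, $\tau=\eps$, $A_j=0$ and
\[
H_j(t)=\frac{3\eps}m\sum_{k\in\mathcal I_j}S\Big(\frac{|t|-c_k}w\Big).
\]
This is a track, since $|H_j'|\le C\eps/b$ and $|H_j''|\le C\eps m/b^2\le C$. Let a phase also end at its $m$-th tangent call.

We choose the instance during the run. In phase $j$, answer tangent calls as if $f=\kappa F_j$ and $H_i'=0$ for all $i\ge j$. By Eq.~(\ref{kernel}), this needs only data already chosen. When the phase ends, choose $\mathcal I_j$ to avoid the at most $m$ values $|t_j|$ of its tangent calls. Choose $e_j$ and $u_{j+1,0}$ orthogonal to the corresponding components of all queries so far, which is possible for large $d$. When the algorithm stops, complete the instance in the same way, counting the output as a query.

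Every query of phase $j$ is then blind to $e_j$ and to all later blocks. Since $H_j=3\eps$ for $|t|\ge b$, Lemma~\ref{lem:local} shows that all answers are correct for the final instance. So the algorithm fails unless its number of tangent calls exceeds $Tm/4\ge1/(16\theta\eps^2)$.

\emph{Part (c).} By (a), we may assume that $\theta$ is small, so $b$ is large. Give every block the track of Lemma~\ref{lem:bend}. At a gradient call in phase $j$, disclose $u_{j,k}$ if $|t_j|\in I_k$. Let the phase also end at its $\lfloor q/3\rfloor$-th gradient call.

Consider a gradient call in phase $j$ that is blind to the undisclosed vectors. At least $2q/3$ of the latitudes $y_{j,k}$ are at most $\tau$. By Lemma~\ref{lem:bend}(c), either $|t_j|\le b$ or $H_j\ge2\eps$. So $f=\kappa F_j$ near the query.

We claim that the gradient of $F_j$ in $(t_j,y_j)$ is orthogonal to $\nabla H_j$. If $b/2<|t_j|<b$, it is a multiple of $\nabla(t+A)$, and Lemma~\ref{lem:bend}(a) applies. Otherwise it is parallel to the $t$ axis, and $\partial_tH_j=0$.

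In block $j$, $\nabla f$ has no $z_j$ component. It is the sum of radial vectors and
\[
\xi=\kappa\sum_{s\in\{t_j,y_{j,1},\dots,y_{j,q}\}}\partial_sF_j\;n_s .
\]
The vectors $n_s$ are orthonormal, so the claim gives $\D H_j[\xi]=0$. By Eq.~(\ref{kernel}), the part of $V$ in block $j$ is exactly $(\xi,0)$. The parts in later blocks are zero, and those in earlier blocks are determined by $F_j$ and the earlier blocks. Thus the answer does not involve $e_j$. By Lemma~\ref{lem:bend}(b), it involves $u_{j,k}$, $k\ge1$, only if $|t_j|\in I_k$.

Lemma~\ref{lem:hide} therefore applies. The algorithm fails with probability at least $0.99$ unless its number of gradient calls exceeds
\[
\frac T4\Big\lfloor\frac q3\Big\rfloor\ge\frac{Tq}{24}\ge\frac{b^{1/3}}{24\eps^2}=\Omega(\eps^{-2}\theta^{-1/3}).
\]

\emph{Part (d).} Take $q=0$, $\tau=\eps$, $A_j=0$ and $H_j(t)=3\eps S(2|t|/b-1)$. Let $v_i=(n_{t_i},\kappa H_i'e_i)$. By Eq.~(\ref{kernel}), the $z_i$ component of $V$ is zero where $H_i'=0$, and elsewhere it equals
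\[
\kappa H_i'\,e_i\,\langle\nabla f,v_i\rangle/\|v_i\|^2 .
\]
The vector $v_i$ leaves $\kappa$ unchanged and affects at most two terms of $F$, so $|\langle\nabla f,v_i\rangle|\le C\eps$. Hence this component has norm at most $C_1\eps^2/b$ at every point, for an absolute $C_1$.

Put $\omega=\min\{1,(C_1\eps^2/(b\nu))^2\}$. At each call, the oracle draws a Bernoulli variable $Z$ of mean $\omega$. It returns $V(x)$ with its last nonzero component $z_i$, if there is one, multiplied by $Z/\omega$. This is unbiased and has variance at most $\nu^2$. Let a phase also end whenever $Z=1$.

For a blind query in phase $j$, Lemma~\ref{lem:local}(b) gives $f=\kappa F_j$ nearby, and $V$ vanishes in later blocks. The scalars $\langle\nabla f,v_j\rangle$ and $\|v_j\|$ do not depend on $e_j$. So $e_j$ enters only as the direction of the $z_j$ component, which is erased when $Z=0$. Lemma~\ref{lem:hide} applies. With at most $T/(16\omega)$ noisy calls, Markov's inequality shows that $Z=1$ occurs more than $T/4$ times with probability at most $1/4$. The success probability is then at most $0.26$. Finally, $T/(16\omega)=\Omega(Tb^2\nu^2\eps^{-4})=\Omega(\nu^2\eps^{-5}\theta^{-1})$.
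\end{proof}

In part (d), the derivatives of $h$ of each fixed order are bounded independently of $\eps$. A tangent call determines $V(x)$, so Theorems~\ref{thm:upper}--\ref{thm:lower} give all the tight bounds stated in the introduction.

The exponent $7/3$ also arises for the ordinary first-order oracle. Conserved quantities of the gradient flow are studied, for example, in connection with the implicit bias of neural network training~\cite{marcotte}.

\begin{corollary}
Let $\Lambda\ge\Lambda_0$ and $\eps\le\eps_0$. Let $f$ satisfy Assumption~\ref{ass:f}, and let $H$ be an unknown $C^2$ function with $\|\nabla H\|,\|\nabla^2H\|\le\Lambda$ and $\langle\nabla f,\nabla H\rangle=0$ on $\R^D$. Consider finding, with probability $2/3$, a point with $\|\nabla f(x)\|\le\eps$ and $|H(x)-H(x_0)|\le\eps$. In unrestricted dimension, the optimal randomized number of evaluations of $(f,\nabla f)$ is $\Theta(\eps^{-7/3})$.
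\end{corollary}
\begin{proof}
For $J=0$, the proof of Theorem~\ref{thm:upper}(c) uses only the bounds on $f$ and on the derivatives of $h$, Eq.~(\ref{identities}), and the Lipschitz continuity of $V$. These hold for $V=\nabla f$ and $h=H-H(x_0)$.

For the lower bound, take the track of Lemma~\ref{lem:bend} with $b=1/\eps$, so $q\ge\eps^{-7/3}$. Multiply each $y_k$ by an independent uniform sign, and put $f=4\eps(\Phi(t)+A)$ and $x_0=0$. Then $\nabla f\perp\nabla H$ and $H(x_0)=0$, while $\|\nabla f\|\ge2\eps$ for $|t|\le2b$. Each evaluation depends on at most one sign, whose index is determined by $t$. After $q/6$ evaluations, at least $5q/6$ signs remain independent and uniform. At an output with $|t|>2b$, each of them adds $3\eps/q$ to $H$ with probability at least $1/2$. Since $5q/12>q/3$, Chebyshev's inequality gives $H>\eps$ with probability $1-\mathcal O(1/q)$.
\end{proof}

\section{Conclusion}

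On compact submanifolds given by a regular defining map with two bounded derivatives, noise chosen by the algorithm can replace the retraction at no loss in rate, provided that tangent spaces are available. No deterministic method can do this over the whole class. With Riemannian gradients alone, noise improves the optimal rate from $K^{-2/3}$ to $K^{-6/7}$ and no further. Noise that is merely unbiased with a fixed variance lowers the optimal rate to $K^{-1/3}$, so unbiasedness alone cannot justify removing the retraction.

These results count oracle calls, not running time, and we report no experiments. The last bound concerns worst-case unbiased noise, not the particular quantizer of Q-RGT. We have not determined the tight noisy complexity for $0<\nu^2<\eps^3$ or for $J+1>1/\eps$.

\begin{thebibliography}{99}

\bibitem{boumal} N.~Boumal, P.-A. Absil, and C.~Cartis, ``Global rates of convergence for nonconvex optimization on manifolds,'' \emph{IMA Journal of Numerical Analysis}, vol.~39, no.~1, 2019.

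\bibitem{ablin22} P.~Ablin and G.~Peyr\'e, ``Fast and accurate optimization on the orthogonal manifold without retraction,'' in \emph{AISTATS}, 2022.

\bibitem{ablin24} P.~Ablin, S.~Vary, B.~Gao, and P.-A. Absil, ``Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints,'' \emph{Journal of Machine Learning Research}, vol.~25, no.~389, 2024.

\bibitem{schechtman} S.~Schechtman, D.~Tiapkin, M.~Muehlebach, and \'E.~Moulines, ``Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold,'' in \emph{COLT}, 2023.

\bibitem{qrgt} J.~Chen, L.~Liu, T.~Zhu, Y.~Liu, G.~Dai, Y.~Jiang, and I.~W. Tsang, ``Decentralized optimization on compact submanifolds by quantized Riemannian gradient tracking,'' arXiv:2506.07351, 2025.

\bibitem{vary} S.~Vary, P.~Ablin, B.~Gao, and P.-A. Absil, ``Optimization without retraction on the random generalized Stiefel manifold,'' arXiv:2405.01702, 2024.

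\bibitem{sketched} F.~Goyens, S.~Mataigne, and P.-A. Absil, ``The sketched landing method for large-scale optimization under orthogonality constraints,'' arXiv:2605.31505, 2026.

\bibitem{taminiau} T.~Taminiau, E.~Massart, and G.~N. Grapiglia, ``Riemannian optimization with finite-difference gradient approximations,'' arXiv:2601.08751, 2026.

\bibitem{mahdavi} M.~Mahdavi, T.~Yang, R.~Jin, S.~Zhu, and J.~Yi, ``Stochastic gradient descent with only one projection,'' in \emph{NeurIPS}, 2012.

\bibitem{deng} Y.~Deng, M.~M. Kalan, E.~J. Neugut, and M.~Mahdavi, ``Constrained nonconvex stochastic optimization with one projection,'' arXiv:2609.34099, 2026.

\bibitem{chen21} S.~Chen, A.~Garcia, M.~Hong, and S.~Shahrampour, ``Decentralized Riemannian gradient descent on the Stiefel manifold,'' in \emph{ICML}, 2021.

\bibitem{sun} Y.~Sun, S.~Chen, A.~Garcia, and S.~Shahrampour, ``Global convergence of decentralized retraction-free optimization on the Stiefel manifold,'' arXiv:2405.11590, 2024.

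\bibitem{hu} J.~Hu and K.~Deng, ``Improving the communication in decentralized manifold optimization through single-step consensus and compression,'' arXiv:2407.08904, 2024.

\bibitem{xiong} Y.~Xiong, L.~Wu, K.~You, and L.~Xie, ``Quantized distributed gradient tracking algorithm with linear convergence in directed networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~9, pp.~5638--5645, 2023.

\bibitem{bakhvalov} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{Journal of Complexity}, vol.~31, no.~4, 2015 (translation of the 1959 original).

\bibitem{heinrich} S.~Heinrich and B.~Milla, ``The randomized complexity of initial value problems,'' \emph{Journal of Complexity}, vol.~24, no.~2, 2008.

\bibitem{stengle} G.~Stengle, ``Numerical methods for systems with measurable coefficients,'' \emph{Applied Mathematics Letters}, vol.~3, no.~4, 1990.

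\bibitem{shen} R.~Shen and Y.~T. Lee, ``The randomized midpoint method for log-concave sampling,'' in \emph{NeurIPS}, 2019.

\bibitem{mcleish} D.~McLeish, ``A general method for debiasing a Monte Carlo estimator,'' \emph{Monte Carlo Methods and Applications}, vol.~17, no.~4, 2011.

\bibitem{rhee} C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, vol.~63, no.~5, 2015.

\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, 2020.

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Mathematical Programming}, vol.~199, 2023.

\bibitem{goyens} F.~Goyens, A.~Eftekhari, and N.~Boumal, ``Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian,'' arXiv:2204.01448, 2022.

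\bibitem{marcotte} S.~Marcotte, R.~Gribonval, and G.~Peyr\'e, ``Abide by the law and follow the flow: conservation laws for gradient flows,'' in \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
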